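# Strictly Convex Multi-Parametric Quadratic Programming with Implicitly Given Constraints based on Characterizing the Faces of Critical Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The explicit solution of a multi-parametric quadratic program (mpQP) is usually computed by moving between adjacent critical regions. The cost per region grows with the number of constraints, and degeneracy can force the inspection of very many index sets that never occur as the active set of the optimizer. This paper addresses both difficulties for strictly convex problems, with no non-degeneracy assumption. Let $N$ be the number of distinct active sets of the optimizer, including those that occur only on lower-dimensional sets of parameters. We show that every face of a full-dimensional critical region is determined by the active set of that region and one further active set. Consequently, each such region has at most $N$ faces, and together they have at most $N^{7/4}$ distinct faces. The complete solution is then obtained from $N^{7/4}$ linear and quadratic programs, up to a factor polynomial in the numbers of variables and parameters, however many constraints there are. For rational data a separation oracle suffices, and the running time is polynomial in $N$ and in the encoding lengths of the Hessian and of a single constraint. In this oracle model the exponent cannot be lowered below $\log_2(1+\sqrt2)\approx1.27$, and $N$ cannot be replaced by the number of full-dimensional regions.**

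## I. INTRODUCTION

Explicit model predictive control rests on solving an mpQP offline. The optimizer is affine on each of finitely many polyhedral critical regions (CRs) [2], and two families of methods are used to find them. i) Geometric methods compute the facets of a CR and cross them [3], [4]. In degenerate problems one facet may border several CRs [5], and [6] shows how to determine all of them. ii) Combinatorial methods test candidate index sets by linear programs (LPs) [7], [8].

Ahmadi-Moshkenani, Johansen and Olaru [1] reduce the number of candidates by relating the active sets of adjacent CRs, also in degenerate cases. Their algorithm adds or removes single constraints, and it searches the subsets of the tied constraints when strict complementarity fails. Arnström and Axehill [9] show that single additions and removals connect all linearly independent index sets with a nonempty region, and they list this whole family. The strongest complexity guarantee known to us is due to Columbano, Fukuda and Jones [10]. Their running time is polynomial in the input size and linear in the number of regions of a lexicographically perturbed problem.

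Two limitations remain. First, the families visited in [1], [9] and [10] are not polynomially bounded in the input size and the number $N$ of active sets that the optimizer actually has (see Section IV). Second, these methods go through the list of constraints at every region. That list can be exponentially long, for instance with $\ell_1$-norm bounds, submodular inequalities, or constraints imposed at every vertex of a disturbance set, even when a violated constraint is easy to find.

This paper extends the characterization of adjacent CRs to faces of every dimension, for arbitrary strictly convex mpQPs. The characterization yields an algorithm whose number of subproblems is subquadratic in $N$ and has no other dependence on the number of constraints. To our knowledge, neither the face bounds nor an output-polynomial algorithm for implicitly given constraints was known. The computational tools are classical: gift wrapping [11], which was applied to projections in [12], stepping across facets [4], and the ellipsoid method [13], [14]. What is new is the proof that they are needed so rarely.

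Section II fixes the setting. Section III presents the theorems on faces and the algorithm. Section IV compares the result with earlier methods and proves lower bounds, and Section V concludes the paper.

## II. OPTIMAL ACTIVE SETS AND CRITICAL REGIONS

We study the problem

$$\min_z\ \tfrac12 z^THz\qquad\text{s.t.}\quad Gz\le Sx+W,\tag{1}$$

where $z\in\mathbb R^m$, $x\in\mathbb R^n$, $H\succ0$, and the constraints are indexed by $\mathcal Q=\{1,\dots,q\}$. Superscripts select rows. Let $P$ be the polyhedron of feasible pairs $(x,z)$ and $X$ its projection on the parameter space. For $x\in X$, let $z^*(x)$ be the optimizer and $s(x)=Sx+W-Gz^*(x)$ its slack vector.

**Assumption 1.** The set $X$ is nonempty and full-dimensional.

For a feasible problem this loses no generality, since $x$ can be restricted to the affine hull of $X$. We do not assume the linear independence constraint qualification (LICQ), strict complementarity, or a minimal representation.

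**Definition 1.** *Optimal active sets:* Put $\mathcal A(x)=\{i: s^i(x)=0\}$. The optimal active sets are the members of $\mathbb A=\{\mathcal A(x):x\in X\}$, and $N=|\mathbb A|$.

Each of these sets passes the optimality test of [1, eq. (6)]. In degenerate problems many other sets pass it as well.

**Definition 2.** *Critical regions:* For $A\subseteq\mathcal Q$, let $K_A$ be the cone generated by the vectors $(G^i)^T$, $i\in A$, and put

$$CR_A=\{x\in X:\ s^A(x)=0,\ -Hz^*(x)\in K_A\}.\tag{2}$$

Let $\mathbb A_0$ consist of those $A\in\mathbb A$ for which $CR_A$ is full-dimensional, and let $N_0=|\mathbb A_0|$. From now on, a *region* means a set $CR_A$ with $A\in\mathbb A_0$. Faces are nonempty unless stated otherwise, and a region counts as one of its own faces.

**Definition 3.** *Oracle model:* The data are rational. An algorithm receives $n$, $m$, $H$ and a number $\varphi\ge n+m$ that bounds the encoding length of $H$ and of each row $(G^i,S^i,W^i)$. It can call a separation oracle, which either confirms that a given pair $(x,z)$ lies in $P$ or returns a violated row. The number $q$ is not given.

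An explicit list of constraints provides such an oracle. The following facts are standard [2], [6]. We prove them to make clear that degeneracy plays no role.

**Theorem 1 (Basic properties):**
*Every $CR_A$ is a polyhedron on which $z^*$ is affine, and $z^*$ is continuous on $X$. The regions cover $X$ and have disjoint interiors. On the relative interior of a face $F$ of a region, $\mathcal A(x)$ equals*

$$\mathcal A(F)=\{i: s^i=0\text{ on }F\}.$$

*Moreover, $\mathcal A(CR_A)=A$ for $A\in\mathbb A_0$.*

*Proof:* By the Karush-Kuhn-Tucker (KKT) conditions, $x\in CR_{\mathcal A(x)}$ for every $x\in X$, and the graph of $z^*$ over $CR_A$ is the polyhedron

$$\{(x,z)\in P:\ G^Az=S^Ax+W^A,\ -Hz\in K_A\}.\tag{3}$$

A map with a convex graph is affine. Continuity follows because finitely many closed sets $CR_A$, $A\in\mathbb A$, cover $X$. The lower-dimensional ones are nowhere dense, so the regions already cover $X$.

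A nonnegative affine function on a face is either identically zero or positive on the relative interior. This gives the formula for $\mathcal A(F)$. If $A\in\mathbb A_0$, then $CR_A$ contains a point whose active set is exactly $A$. Hence $\mathcal A(CR_A)=A$, and the interiors are disjoint. ■

For $A\in\mathbb A_0$, let $z_A$ be the affine map on $\mathbb R^n$ that agrees with $z^*$ on $CR_A$. Since $CR_A$ is full-dimensional,

$$G^Az_A(x)=S^Ax+W^A\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

The faces of a polyhedron $R$ that contain a given face $F$ form the face lattice of a polytope. We use two standard consequences [15].

**(P1)** If $\Phi\ne R$ is a face containing $F$, there is a face $F'$ with $\dim F'=\dim F+1$ and $F'\cap\Phi=F$.

**(P2)** Exactly two faces lie strictly between nested faces whose dimensions differ by two. Any two maximal chains from $F$ to $R$ can be transformed into each other by changing one face at a time.

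## III. MPQP ALGORITHM BASED ON THE FACES OF CRITICAL REGIONS

In a non-degenerate problem, one constraint enters or leaves the active set at each interior facet [3]. Theorems 3 and 4 of [1] concern the degeneracies that accompany other changes. The following division of facets applies in all cases and extends the two types of [3]. Let $F$ be a facet of the region $CR_A$.

**Type I:** $\mathcal A(F)\ne A$. Then $F=\{x\in CR_A:s^j(x)=0\}$ for every $j\in\mathcal A(F)\setminus A$.

**Type II:** $\mathcal A(F)=A$.

**Theorem 2 (Type II facets):**
*Let $F$ be a Type II facet of the region $CR_A$. The relative interior of $F$ lies in the interior of $X$ and meets exactly one other region $CR_C$. Moreover, $C\subsetneq A$ and $F$ is a facet of $CR_C$.*

*Proof:* Let $y\in\operatorname{relint}F$. The constraints outside $A$ are strict at $y$, so by (4) the vector $z_A(x)$ is feasible for all $x$ near $y$. Thus $y\in\operatorname{int}X$, and $y$ lies in at least one other region. Let $CR_C$ be any such region. Then $C\subsetneq\mathcal A(y)=A$, and (2) gives

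$$\{x\in CR_C:s^A(x)=0\}=\{x\in CR_A:-Hz^*(x)\in K_C\}.\tag{5}$$

The left side is a face of $CR_C$.

Take $x_0\in\operatorname{int}CR_C$ and put $w=z^*(x_0)-z_A(x_0)$. By (4), $G^iw=-s^i(x_0)$ for $i\in A$. This number is zero for $i\in C$ and negative for $i\in A\setminus C$. Hence $K_C$ is the face of $K_A$ exposed by $w$, and the right side of (5) is a face of $CR_A$.

This common face contains $y$, and therefore $F$. It is not full-dimensional, so it equals $F$. Finally, two different regions with facet $F$ on the side opposite to $CR_A$ would overlap, so $C$ is unique. ■

The next theorem describes the faces of all dimensions.

**Theorem 3 (Faces of critical regions):**
*Consider (1) with $H\succ0$ under Assumption 1.*

*a) For every face $F$ of a region $CR_A$ there is a set $B\in\mathbb A$ such that $A\cap B\in\mathbb A_0$ and*

$$F=\{x\in CR_{A\cap B}:\ s^{A\cup B}(x)=0\}.\tag{6}$$

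*In particular, each region has at most $N$ faces.*

*b) The regions together have at most $N_0^{1/2}N^{5/4}\le N^{7/4}$ distinct faces.*

Thus every face is obtained by making the constraints in $B\setminus A$ tight and setting the multipliers of $A\setminus B$ to zero, where $B$ is itself an optimal active set. The choices $B=A\cup\{j\}$ and $B=A\setminus\{j\}$ are the classical ones.

The proof needs one more notion. Call a face $F$ of a region $CR_C$ *primal* if it lies in no Type II facet of $CR_C$, and then call $(C,F)$ a *primal pair*. The region itself is primal, and so is every face containing a primal face. Since a face is the intersection of the facets containing it, a primal face satisfies

$$F=\{x\in CR_C:\ s^{\mathcal A(F)}(x)=0\}.\tag{7}$$

Let $e$ denote the number of primal pairs.

**Lemma 1.**
*Let $(C,F)$ be a primal pair and let $C\subseteq Z\subseteq\mathcal A(F)$. There is a set $B\in\mathbb A$ with*

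$$C=Z\cap B,\qquad F=\{x\in CR_C:s^{Z\cup B}(x)=0\}.$$

*Hence, for each fixed $Z\subseteq\mathcal Q$, at most $N$ primal pairs satisfy $C\subseteq Z\subseteq\mathcal A(F)$.*

*Proof:* The set $F_1=\{x\in CR_C:s^Z(x)=0\}$ is a face containing $F$. Choose a face $F_2$ of $CR_C$ that is maximal subject to $F_1\cap F_2=F$. No proper face $\Phi$ contains both $F_1$ and $F_2$. Otherwise (P1) would give a face $F_3\supsetneq F_2$ with $F_3\cap\Phi=F_2$, and then $F_1\cap F_3=F$.

Put $B=\mathcal A(F_2)$, which belongs to $\mathbb A$ by Theorem 1. If $i\in Z\cap B$, the face of $CR_C$ on which $s^i$ vanishes contains $F_1$ and $F_2$. It is therefore all of $CR_C$, so $i\in C$. The inclusion $C\subseteq Z\cap B$ is clear. Since $F_2\supseteq F$ is primal, (7) gives $F_2=\{x\in CR_C:s^B(x)=0\}$. Intersecting with $F_1$ gives the formula for $F$. For fixed $Z$, the set $B$ thus determines the pair $(C,F)$. ■

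*Proof (Theorem 3):* If $F$ lies in a Type II facet of $CR_A$, then by Theorem 2 it is also a face of a region with a strictly smaller active set. Repeating this step, we reach a primal pair $(C,F)$ with $C\subseteq A\subseteq\mathcal A(F)$. Lemma 1 with $Z=A$ proves a).

The same descent shows that there are at most $e$ distinct faces. For b) it therefore suffices to prove

$$e\le N_0^{1/2}N^{5/4}.\tag{8}$$

Form a bipartite graph with vertex classes $\mathbb A_0$ and $\mathbb A$, joining $C$ to $\mathcal A(F)$ for every primal pair $(C,F)$. By (7) it has exactly $e$ edges. We count its four-cycles in the manner of [16]. Let $\nu$ be the number of tuples $(C,C',A,A')$, with repetitions allowed, in which both $C$ and $C'$ are joined to both $A$ and $A'$. Write $d(A,A')$ for the number of common neighbours of $A$ and $A'$. Two applications of the Cauchy-Schwarz inequality give

$$\nu=\sum_{A,A'}d(A,A')^2\ \ge\ \frac1{N^2}\Big(\sum_C\deg(C)^2\Big)^2\ \ge\ \frac{e^4}{N^2N_0^2}.$$

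Consider one such tuple and put $Z=A\cap A'$. The region $CR_C$ contains points with active sets $A$ and $A'$. The slacks are affine and nonnegative on it, so the midpoint of these points has active set $Z$. Hence $Z\in\mathbb A$.

We also have $C\subseteq Z\subseteq A$ and $C'\subseteq Z\subseteq A'$. Given $Z$, Lemma 1 leaves at most $N$ choices for the edge $(C,A)$ and at most $N$ for the edge $(C',A')$. Therefore $\nu\le N^3$, and (8) follows. ■

**Example 1 (Tied constraints):** Minimize $\frac12\sum z_{ij}^2$ subject to $z_{ij}\ge x_i$ for $i\le n$ and $j\le k$. Here $\mathcal A(x)=\{(i,j):x_i\ge0\}$, so $N=N_0=2^n$ and the regions are the orthants. Each has exactly $N$ faces, so the bound in Theorem 3-a is attained. There are $3^n=N^{\log_23}$ distinct faces.

Example 1 shows that computing the faces of each region separately can take $N^2$ steps. The algorithm avoids this by copying the faces of a Type II facet from the region on its other side.

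To treat unbounded regions uniformly, we use the cone

$$\widehat{CR}_A=\operatorname{cl}\{(\tau x,\tau):x\in CR_A,\ \tau>0\}\subseteq\mathbb R^{n+1}.$$

Its faces inside $\{\tau=0\}$ are said to be *at infinity*. The others are identified with the faces of $CR_A$. A face of the cone is stored as its linear span. A set $A\in\mathbb A$ may have exponentially many elements, so it is stored as the affine space

$$L_A=\{(x,z):G^Az=S^Ax+W^A\}.$$

A constraint belongs to $A$ exactly when it holds with equality on $L_A$.

While a region is explored, some faces of its cone are *known*. An *open pair* consists of known faces $F^-\subset F^+$ whose dimensions differ by two, with exactly one known face strictly between them. The algorithm uses four operations.

- **(O1)** Given $x\in X$, compute $z^*(x)$ and $\mathcal A(x)$.
- **(O2)** Given $A\in\mathbb A_0$, compute $z_A$, a maximal chain of faces of $\widehat{CR}_A$, or a relative interior point of a known face.
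- **(O3)** Given an open pair, compute the second face between its members.
- **(O4)** Find a first region. Given a facet of a region, find another region that meets its relative interior, or report that the facet lies in the boundary of $X$.

Appendix A shows that each operation takes $\operatorname{poly}(n,m)$ LPs and at most one quadratic program (QP), and runs in time $\operatorname{poly}(\varphi)$ in the oracle model.

---

**Algorithm 1** Exploration of regions and their faces

**Phase I (Initialization):**

1) Find one region by (O4) and put its active set in *Found*.

**Phase II (Recursive Exploration):**

2) While some $A\in$ *Found* is unexplored, call Explore$(A)$.

**Explore$(A)$:**

3) Compute $z_A$ and a maximal chain of faces of $\widehat{CR}_A$. Mark these faces as known.

4) For each known facet $F$ that is not at infinity and has not yet been treated, apply (O4) and add the resulting set $C$, if any, to *Found*.
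   - If $F$ is of Type II, call Explore$(C)$ unless $C$ is already explored. Then copy all faces of $F$ from $\widehat{CR}_C$ and mark them as known.

5) If there is no open pair, return. Otherwise choose an open pair with $\dim F^-$ as large as possible, apply (O3), mark the new face as known, and go to 4).

For each face $F$ computed in 3) or 5) that is not at infinity, record $\mathcal A(F)$ using (O2) and (O1). This also determines the type of a facet.

---

**Theorem 4 (Completeness and complexity):**
*Consider (1) with rational data and $H\succ0$ under Assumption 1. Algorithm 1 finds every optimal active set, and for every region it finds the affine law and all faces. It solves at most*

$$\operatorname{poly}(n,m)\,N_0^{1/2}N^{5/4}\ \le\ \operatorname{poly}(n,m)\,N^{7/4}$$

*LPs and QPs. In the oracle model it makes at most $\operatorname{poly}(\varphi)\,N_0^{1/2}N^{5/4}$ oracle calls and runs in deterministic time $\operatorname{poly}(\varphi,N)$. None of the polynomials depends on $q$.*

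A Type I facet may border several regions, so the proof needs an auxiliary check of step 4).

**Lemma 2.**
*Let $\mathcal D$ be a nonempty collection of regions. Suppose that whenever a facet of a member of $\mathcal D$ meets $\operatorname{int}X$, another member of $\mathcal D$ meets its relative interior. Then $\mathcal D$ contains all regions.*

*Proof:* Call $y\in\operatorname{int}X$ a *crossing* if it lies in the relative interior of a facet of a member of $\mathcal D$, and also in a region outside $\mathcal D$.

Every open convex set $O\subseteq X$ that meets a member and a non-member contains a crossing. Indeed, join their interiors by a segment in $O$ that avoids all faces of dimension at most $n-2$. The last point of the segment that lies in a member is a crossing.

Suppose that some region is missing. Choose a crossing $y$ with $|\mathcal A(y)|$ minimal, lying in the relative interior of the facet $F$ of $CR_A\in\mathcal D$. Let $y'\in\operatorname{relint}F$ lie in another member of $\mathcal D$. By Theorem 1, a sufficiently small open convex neighbourhood of $[y,y']$ lies in $X$ and has all its active sets contained in $\mathcal A(F)$. We may also assume that its part on the inner side of $F$ lies in $CR_A$.

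Let $O$ be the part of this neighbourhood strictly on the outer side of $F$. It meets the non-member at $y$ and the other member at $y'$, so it contains a crossing $y''$. By minimality, $\mathcal A(y'')=\mathcal A(F)$. Hence $CR_{\mathcal A(F)}$ contains the convex hull of $F$ and $y''$, and it is a region. Together with $CR_A$ it covers a neighbourhood of every point of $\operatorname{relint}F$. So only two regions meet $\operatorname{relint}F$, whereas we have exhibited three. ■

*Proof (Theorem 4):* Nested calls of Explore have strictly decreasing active sets by Theorem 2. Thus the recursion is well defined and each region is explored at most once. The same theorem justifies the copying in step 4).

Every known face belongs to a maximal chain of known faces, since step 3) establishes this and steps 4) and 5) preserve it. By (P2) we obtain the following property.

(∗) *If $F$ is known and some face containing $F$ is unknown, there is an open pair with $F\subseteq F^-$.*

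Applied to the smallest face of the cone, (∗) shows that all faces are known when Explore returns. Lemma 2 then shows that all regions are explored. Every $x\in X$ lies in the relative interior of a face of a region, so every member of $\mathbb A$ is recorded.

We now count the operations. Step 3) is executed $N_0\le e$ times. There are at most $e$ distinct facets, each belonging to at most two regions, so (O4) is used at most $2e+1$ times. The faces produced by (O3) are of two kinds.

i) *The face lies in no Type II facet of the current cone.* If it is not at infinity, it gives a primal pair. If it is at infinity, then by (P1) it equals $F'\cap\{\tau=0\}$ for a face $F'$ that is not at infinity. This $F'$ also lies in no Type II facet, so it is primal. Over all regions there are therefore at most $2e$ faces of this kind.

ii) *The face $F$ lies in a Type II facet.* That facet was unknown before $F$ was produced, since otherwise step 4) would have copied $F$. Either $F$ is this facet, or (∗) provides an open pair with $F\subseteq F^-$ at every step until the next Type II facet of the current cone is found. During that period, the rule in step 5) produces only faces of dimension greater than $\dim F$.

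Consequently, the faces of the second kind leading up to each discovery of a Type II facet have strictly increasing dimensions, and there are at most $n$ of them. A Type II facet $F$ determines its region $CR_{\mathcal A(F)}$, so there are at most $e$ discoveries. This gives at most $ne$ faces of the second kind.

Altogether the algorithm performs $O(ne)$ operations. The bounds on LPs, QPs and oracle calls follow from (8) and Appendix A. The remaining work consists of comparing and copying stored subspaces. By Theorem 3-a and (P1), each cone has at most $2N$ faces, so this work takes time $\operatorname{poly}(\varphi,N)$. ■

**Remark 1.** The exponent $7/4$ refers to subproblems and oracle calls; for the bookkeeping we claim only a polynomial bound. For non-degenerate problems with a short explicit list of constraints, the bound of [10] is linear in $N$ and can be smaller. Theorem 4 gains when the constraints are numerous or the problem is degenerate. It is a result in exact arithmetic and makes no claim about practical speed.

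## IV. COMPARISONS AND LOWER BOUNDS

Two cases separate Theorem 4 from the earlier guarantees.

**Case 1:** Take Example 1 with $k=n\ge2$, so that $q=n^2$ and $N=2^n$. At $x=0$, all $2^{n^2}$ index sets are linearly independent and satisfy the KKT conditions. The algorithm of [9] lists all of them, and the algorithm of [1] tests all of them. A perturbation of $W$ into general position, as in [10], separates the $n$ thresholds on each axis and creates $(n+1)^n$ regions. Neither number is polynomial in $N$ and $q$.

**Case 2:** Take $H=I$, $n=1$ and the constraint $\|z+ax\|_1\le1$ for a rational vector $a$. In the form (1) it has $q=2^m$ rows, and separation amounts to reading off signs. The vector $z^*(x)+ax$ is the projection of $ax$ on the $\ell_1$-ball. Once it reaches the boundary, its support can only shrink as $|x|$ grows, so $N\le2m+1$. Algorithm 1 runs in polynomial time, while a single pass through the constraints takes exponential time.

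The next theorem limits further improvement.

**Theorem 5 (Lower bounds):**
*Consider a possibly randomized algorithm in the oracle model that returns the function $z^*$, with probability at least $2/3$, for every feasible strictly convex problem.*

*a) For every $n$ there is a problem with $N_0=1$ and $\varphi=O(n)$ on which its expected number of oracle calls is at least $2^n/3$.*

*b) If $0\le c<\log_2(1+\sqrt2)$, its expected number of oracle calls is not bounded by $\operatorname{poly}(\varphi)N^c$, even on the problems that satisfy LICQ at every parameter.*

The proof hides a constraint at one of many vertices, as is done for linear programs in [17]. The vertices come from the following lemma. It adapts the neighborly cubical polytopes of Joswig and Ziegler [18] and is proved in Appendix B.

**Lemma 3.**
*For every $\ell\ge2$ there is a rational problem (1) with $m=q=\ell$ and $G=I$ for which at least $(1+\sqrt2)^{\ell-2}/\ell$ points of the graph of $z^*$ are vertices of*

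$$\Pi=\{(x,z):\ Sx+W-z\ge0,\ -Hz\ge0\}.$$

*Proof (Theorem 5):* Suppose that $p_1,\dots,p_U$, with $U\ge2$, lie on the graph of $z^*$. Suppose also that $h_1,\dots,h_U$ are affine functions of encoding length at most $\varphi$, that $h_u(p_u)<0$, and that the sets $P\cap\{h_u<0\}$ are pairwise disjoint.

Adding the constraint $h_u\ge0$ keeps the problem feasible and changes $z^*$. Its oracle can answer exactly as the original one, except at points of $P\cap\{h_u<0\}$. Run the algorithm on both problems with the same random choices. With probability at least $1/3$ both answers are correct, and then a point of that set must have been queried. Summing over $u$, the expected number of calls on the original problem is at least $U/3$.

a) Take $m=1$, $H=1$ and the constraints $|x_i|\le1$. For $\sigma\in\{\pm1\}^n$, use $p_\sigma=(\sigma,0)$ and $h_\sigma=n-1-\sigma^Tx$. For $\sigma\ne\sigma'$ we have $h_\sigma+h_{\sigma'}\ge0$ on $P$, which gives the required disjointness.

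b) Fix $\ell$ so large that Lemma 3 gives $V>2^{c\ell}$ vertices. For such a vertex $v$, let $g_v$ be the sum of those among the $2\ell$ affine functions defining $\Pi$ that vanish at $v$. It is nonnegative on $\Pi$ and vanishes only at $v$. Hence there is a rational $\mu>0$ with $g_v+g_{v'}\ge\mu$ on $\Pi$ whenever $v\ne v'$.

Let $\Pi_\eta$ be obtained by relaxing $-Hz\ge0$ to $-Hz\ge-\eta\mathbf 1$, where $\eta>0$. By Farkas' lemma there is a rational $\kappa>0$, independent of $\eta$, such that on $\Pi_\eta$

$$2g_v\ge-\kappa\eta,\qquad g_v+g_{v'}\ge\mu-\kappa\eta\quad(v\ne v').$$

Take $k$ independent copies of the problem, each with feasible set $\Pi_\eta$, where $\eta=\mu/(2\kappa k)$. The added constraints are never active, because the original optimizer satisfies $-Hz^*\ge0$. Thus LICQ holds everywhere and $N\le2^{\ell k}$.

Each $u=(v_1,\dots,v_k)$ is a point of the graph. Put $h_u=\sum_bg_{v_b}-\mu/4$, where the $b$-th term is evaluated on the $b$-th copy. Then $h_u(u)<0$, and for $u\ne u'$,

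$$h_u+h_{u'}\ge\mu-k\kappa\eta-\mu/2=0\quad\text{on }P.$$

All data have length $\operatorname{poly}(k)$. The expected number of calls is at least $V^k/3$, which exceeds $\operatorname{poly}(k)\,2^{c\ell k}$ for large $k$. ■

## V. CONCLUSION

In a strictly convex mpQP, every face of a full-dimensional critical region is described by two optimal active sets, whatever degeneracies occur. This bounds the number of faces of the partition by $N^{7/4}$. It also gives a complete algorithm that needs only a separation oracle for the constraints and runs in time polynomial in $N$ and $\varphi$. The best exponent of $N$ in the number of oracle calls lies between $\log_2(1+\sqrt2)$ and $7/4$. We have not determined its exact value.

## APPENDIX A
## IMPLEMENTATION OF THE OPERATIONS

We use the equivalence of separation and optimization [13, Theorem 6.4.9]. For a rational polyhedron with a known bound on the encoding length of its defining inequalities, exact separation and exact linear optimization reduce to each other in oracle-polynomial time. Optimization includes detecting emptiness and returning an improving ray in the unbounded case. The encoding lengths of defining inequalities and of generating points and rays are polynomially related [13, Section 6.2].

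Call a polyhedron *accessible* if it is defined by inequalities of length $\operatorname{poly}(\varphi)$ and these two problems can be solved for it in polynomial time with the oracle of Definition 3. Accessibility passes to intersections and affine preimages by separation, and to affine images by optimization. It passes to the cone of valid inequalities, whose separation problem is an optimization problem. By polarity it then passes to the homogenizing cone. We nest only a bounded number of these constructions.

For an accessible polyhedron in $\mathbb R^d$, the affine hull and a relative interior point are found with $O(d)$ LPs [13, Section 6.5]. In particular, Assumption 1 can be enforced. The smallest face of a polyhedron $R$ containing a point $p$ has the same affine hull as $R\cap(2p-R)$, so it can be found in the same way. All subspaces are stored in reduced echelon form, which keeps their lengths bounded by one polynomial in $\varphi$ throughout the algorithm.

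**(O1)** The optimizer at a rational $x$ is determined by at most $m$ independent rows, so it has polynomial encoding length. Restrict the feasible set to its affine hull and to a box of radius $2^{\operatorname{poly}(\varphi)}$. The ellipsoid method approximates the optimal value to any accuracy $2^{-\operatorname{poly}(\varphi)}$. Strong convexity turns this into an approximation of the optimizer, and continued fractions recover it exactly [13], [14]. The space $L_{\mathcal A(x)}$ is the affine hull of the smallest face of $P$ containing $(x,z^*(x))$.

**(O2) and (O3)** By Farkas' lemma, $K_A$ consists of the $z$-coefficient vectors of those valid inequalities for $P$ that hold with equality on $L_A$. Hence $K_A$, the polyhedron (3), $CR_A$ and $\widehat{CR}_A$ are accessible. The affine hull of (3) is the graph of $z_A$.

Let $F^-\subset F^+$ be faces of the cone whose dimensions differ by at least two. Choose $p\in\operatorname{relint}F^+$ and $v\in\operatorname{span}F^+$ outside $\operatorname{span}(F^-\cup\{p\})$. Minimize and maximize $t$ subject to

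$$p+tv+u\in F^+,\qquad u\in\operatorname{span}F^-.$$

Modulo $\operatorname{span}F^-$ the cone $F^+$ is pointed, so at least one of these LPs is bounded. Its optimal point $p'=p+tv+u$ is a nonzero boundary point of that quotient cone. Therefore the smallest face containing $F^-$ and $p'$ lies strictly between $F^-$ and $F^+$. It is the smallest face containing the sum of $p'$ and a relative interior point of $F^-$.

Starting with the lineality space and the whole cone, at most $n$ such steps give a maximal chain. For an open pair, take $v$ in the known intermediate face and outside $F^-$. The quotient is two-dimensional, and minimizing $t$ reaches its other extreme ray.

**(O4)** The set $X$ and all sets $CR_A$ are defined by inequalities of length at most some computable $\psi=\operatorname{poly}(\varphi)$. For a point $y$ and a basis $v_1,\dots,v_n$ of polynomial length, put

$$x(\varepsilon)=y+\varepsilon v_1+\dots+\varepsilon^nv_n.$$

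Every nonconstant affine function of length at most $\psi$ becomes a nonzero polynomial in $\varepsilon$ along this curve. Cauchy's root bound gives a computable $\varepsilon_0=2^{-\operatorname{poly}(\varphi)}$ such that none of these polynomials vanishes on $(0,\varepsilon_0]$.

Consequently, if $x(\varepsilon_0)\in X$, its active set belongs to $\mathbb A_0$ and the corresponding region contains $y$. If $y\in\operatorname{int}X$, then $x(\varepsilon_0)\in X$. For the first region, take $y\in\operatorname{int}X$. For a facet, take $y$ in its relative interior and $v_1$ as its outer normal. In both cases test $x(\varepsilon_0)$ for feasibility and, if it is feasible, apply (O1).

When the constraints are listed explicitly, multipliers can be used to represent $K_A$. All the LPs above are then ordinary LPs with $O(n+m+q)$ variables and constraints.

## APPENDIX B
## PROOF OF LEMMA 3

Let $n=2r+1\le\ell$. For $\lambda,s\in\mathbb R^\ell$, write $t=\lambda-s$ and $y=\lambda+s$. For $\delta>0$, consider the equations

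$$t_i=x_i\quad(1\le i\le n),\qquad \delta\,t_{n+i}=\sum_{j=0}^{2r}(-1)^j\binom{2r}{j}y_{i+j}-(2r)!\quad(1\le i\le\ell-n).\tag{9}$$

Solving successively for $s_1,\dots,s_\ell$ gives $s=L\lambda+S_0x+W_0$, where $L$ is lower triangular with unit diagonal.

Let $T\subseteq\{1,\dots,\ell-1\}$ be a union of $r$ disjoint pairs of consecutive integers. There are $\binom{\ell-1-r}{r}$ such sets. Impose $\lambda_i=s_i=0$ for $i\in T\cup\{\ell\}$. For each of the other $\ell-n$ indices, impose either $\lambda_i=0$ or $s_i=0$. These are $\ell+n$ linear equations in $(x,\lambda)$. Under them $t_i=\pm y_i$, so the second part of (9) becomes a square system in the remaining $y_i$, and the first part determines $x$.

For $\delta=0$, this square system says that $y_1,\dots,y_{\ell-1}$ are the values of a monic polynomial of degree $2r$ that vanishes on $T$. Its unique solution is $y_i=\prod_{a\in T}(i-a)$, which is positive at the integers outside $T$. Hence, for a small rational $\delta>0$, all these finitely many systems are nonsingular and have positive solutions. We obtain

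$$V_r=2^{\ell-1-2r}\binom{\ell-1-r}{r}$$

vertices of $\{(x,\lambda):\lambda\ge0,\ s\ge0\}$. They have distinct zero patterns and satisfy $\lambda_is_i=0$ for all $i$. They persist under small changes of $L$.

Replace each zero entry $L_{ij}$ with $i<j$ by $\rho^{2(j-i)}L_{ji}$, and call the result $L_\rho$. With $D=\operatorname{diag}(\rho,\dots,\rho^\ell)$, the matrix $M=DL_\rho D^{-1}$ is symmetric. As $\rho\to0$ we have $L_\rho\to L$ and $M\to I$. Fix a small rational $\rho>0$ and put

$$H=M^{-1},\qquad G=I,\qquad S=DS_0,\qquad W=DW_0.$$

The substitution $z=-MD\lambda$ gives $-Hz=D\lambda$ and $Sx+W-z=D(L_\rho\lambda+S_0x+W_0)$. It therefore maps the vertices above to vertices of $\Pi$ that satisfy the KKT conditions of (1).

Finally, the sums $a_j=\sum_r2^{j-2r}\binom{j-r}{r}$ satisfy $a_0=1$, $a_1=2$ and $a_j=2a_{j-1}+a_{j-2}$. Hence $a_j\ge(1+\sqrt2)^{j-1}$. Since $a_{\ell-1}=\sum_rV_r$ has at most $\ell$ terms, some $V_r$ is at least $(1+\sqrt2)^{\ell-2}/\ell$. ■

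## REFERENCES

[1] P. Ahmadi-Moshkenani, T. A. Johansen, and S. Olaru, "Combinatorial approach toward multiparametric quadratic programming based on characterizing adjacent critical regions," *IEEE Transactions on Automatic Control*, vol. 63, no. 10, pp. 3221–3231, 2018.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[3] P. Tøndel, T. A. Johansen, and A. Bemporad, "An algorithm for multi-parametric quadratic programming and explicit MPC solutions," *Automatica*, vol. 39, no. 3, pp. 489–497, 2003.

[4] M. Baotić, "An efficient algorithm for multiparametric quadratic programming," Technical Report AUT02-05, ETH Zürich, 2002.

[5] J. Spjøtvold, E. C. Kerrigan, C. N. Jones, P. Tøndel, and T. A. Johansen, "On the facet-to-facet property of solutions to convex parametric quadratic programs," *Automatica*, vol. 42, no. 12, pp. 2209–2214, 2006.

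[6] P. Patrinos and H. Sarimveis, "A new algorithm for solving convex parametric quadratic programs based on graphical derivatives of solution mappings," *Automatica*, vol. 46, no. 9, pp. 1405–1418, 2010.

[7] A. Gupta, S. Bhartiya, and P. Nataraj, "A novel approach to multiparametric quadratic programming," *Automatica*, vol. 47, no. 9, pp. 2112–2117, 2011.

[8] R. Oberdieck, N. A. Diangelakis, and E. N. Pistikopoulos, "Explicit model predictive control: a connected-graph approach," *Automatica*, vol. 76, pp. 103–112, 2017.

[9] D. Arnström and D. Axehill, "A high-performant multi-parametric quadratic programming solver," arXiv:2404.05511, 2024.

[10] S. Columbano, K. Fukuda, and C. N. Jones, "An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices," arXiv:0807.2318, 2008.

[11] D. R. Chand and S. S. Kapur, "An algorithm for convex polytopes," *Journal of the ACM*, vol. 17, no. 1, pp. 78–86, 1970.

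[12] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Equality set projection: a new algorithm for the projection of polytopes in halfspace representation," Technical Report, Department of Engineering, University of Cambridge, 2004.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, no. 5, pp. 223–228, 1980.

[15] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.

[16] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloquium Mathematicum*, vol. 3, pp. 50–57, 1954.

[17] X. Bei, N. Chen, and S. Zhang, "Solving linear programming with constraints unknown," arXiv:1304.1247, 2013.

[18] M. Joswig and G. M. Ziegler, "Neighborly cubical polytopes," *Discrete & Computational Geometry*, vol. 24, pp. 325–344, 2000.
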